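# Braid Entropy Is the Optimal Damping Threshold for Lagrangian Fabrics among Periodically Moving Planar Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic fabrics generate robot motion as a sum of components, each conserving an energy in its own moving frame. We determine how much damping such a sum needs to keep the speed bounded. We consider a holonomic planar robot among separated, periodically moving obstacles. The fabrics are Lagrangian, with barrier metrics, bounded potentials and damping proportional to the metrics at a constant rate $\beta$. Let $h$ be the entropy per unit time of the braid traced by the obstacles. If $\beta<h$, every such fabric has a trajectory whose peak speed grows at least like $e^{(h-\beta)t}$. If $\beta>h$, a fabric designed from the obstacle motion keeps every trajectory collision-free and of bounded speed. Three obstacles suffice for $h>0$, and then no choice of metrics makes the sum frictionless. A finite-horizon lower bound extends to aperiodic motions and to omnidirectional mobile manipulators with a collision-free travel posture and initially independent constraints. The lower bounds concern worst-case initial states.

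## I. Introduction

Consider a robot crossing a hall in which three people weave around one another. A reactive motion generator gives the robot one avoidance behavior for each person and one behavior for its goal. These behaviors are designed separately, so it matters which of their guarantees survive when they are added.

In a static environment, optimization fabrics answer this question through energy. A sum of Lagrangian components conserves the sum of their energies, and any positive damping dissipates it [2], [3]. A fabric that converges under every positive damping is called *frictionless*.

Spahn, Wisse and Alonso-Mora [1] carried this construction to moving obstacles and goals by writing each component in relative coordinates. Their conservation and convergence proofs treat one reference trajectory at a time. Their design procedure adds components with different reference trajectories, and such components can do work on one another. One might hope to remove this work by a better choice of metrics.

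We show that in general it cannot be removed, and we compute the unavoidable part. It depends only on how the obstacles wind around each other, through the entropy rate $h$ of their braid. For the Lagrangian fabrics and proportional damping of Definition III.1, the contributions are:

1. For a planar robot among separated, periodically moving obstacles, every fabric with damping rate $\beta<h$ has an exponentially accelerating trajectory (Theorem IV.4). This includes fabrics designed with full knowledge of the future.
2. In the same scenes, for every $\beta>h$ we construct a fabric whose trajectories all have bounded speed (Theorem IV.6). The optimal threshold is therefore exactly $h$.
3. We prove a finite-horizon lower bound without periodicity. It covers omnidirectional mobile manipulators with a collision-free travel posture and initially independent constraints (Theorem V.1).
4. For translating obstacles of speed at most $u$ and bounded acceleration, whose avoidance zones stay $d$ apart, a Euclidean base metric works whenever $\beta>2u/d$. For small zones, this is within a factor of ten of the worst-case optimum (Section VI).

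## II. Related Work

### A. Fabrics and moving obstacles

The stability theory of static fabrics is developed in [2], [3], and energy regulation is studied in [4]. Dynamic fabrics were introduced in [1] and applied to several robots in [5]. Recent work adds control barrier functions to geometric motion policies [6], or describes reactions to a moving environment by connections on a bundle of free spaces [7]. To our knowledge, this literature contains no lower bound on damping that holds for all choices of metrics.

### B. Fermi acceleration

Time-dependent mechanical systems can gain unbounded energy. Bolotin and Treschev [8], following Mather, proved this by variational methods under nondegeneracy conditions. The closest result to our lower bound is that of Gelfreich and Turaev [9]. They obtain growth, exponential in some cases, when the frozen system has a chaotic hyperbolic set and a genericity condition holds. Their rate depends on the particular Hamiltonian. We assume neither hyperbolicity nor genericity, and we identify the optimal rate over all designs.

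Our variational argument adapts Mather's device of subtracting a closed form from a Lagrangian [10]. Lengths of noncontractible loops also give obstructions in symplectic topology [11], and Theorem V.1 is an elementary relative of these.

### C. Braids

Boyland, Aref and Stremler [12] used Nielsen–Thurston theory to show that three stirring rods can force exponential stretching of material lines in a fluid. We apply their viewpoint to the momentum of a single robot. Our upper bound is related to Bers' extremal problem [13] and to the smoothing of pseudo-Anosov maps by Gerber and Katok [14].

## III. Background

### A. Scenes and frames

The robot has position $q\in\mathbb R^2$ and smooth clearances $x_i=\phi_i(q,t)$, for $0\le i\le N$ with $N\ge2$. At each time, the room $\{\phi_0\ge0\}$ and the obstacles $\{\phi_i\le0\}$, $i\ge1$, are closed topological discs in a fixed bounded set.

The obstacles are *separated*. This means that, for some $\bar x>0$, the *zones* $\{\phi_i\le\bar x\}$, $0\le i\le N$, are pairwise disjoint, and $\partial_q\phi_i\ne0$ on the *collar* $\{0\le\phi_i\le\bar x\}$. The free space and its compact *core* are
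$$F_t=\{q:\phi_i(q,t)>0\ \forall i\},\qquad K_t=\{q:\phi_i(q,t)\ge\bar x/3\ \forall i\}.$$
The scene is *periodic* if all $\phi_i$ have a common period $T$ in time.

A *frame* is a smooth vector field $w(q,t)$ such that
$$k_i:=\partial_t\phi_i+\partial_q\phi_i\cdot w$$
vanishes on the $i$th collar, for every $i$. A frame is obtained by patching the fields $-\partial_t\phi_i\,\partial_q\phi_i/|\partial_q\phi_i|^2$. In periodic scenes we take it periodic. Its flow $\Phi_t:\bar F_0\to\bar F_t$ preserves the clearances on the collars and maps $K_0$ onto $K_t$.

### B. Dynamic Lagrangian fabrics

**Definition III.1.** A *fabric* is a Lagrangian
$$L=L_b(q,\dot q,t)+\sum_i L_i(x_i,\dot x_i),\qquad L_i(x,\dot x)=\tfrac12m_i^\pm(x)\dot x^2\quad\text{for }\pm\dot x\ge0,$$
with the following properties.

- The *leaves* $L_i$ have smooth weights $m_i^\pm\ge0$ on $(0,\infty)$ and satisfy the barrier condition $\int_0^1\sqrt{m_i^-(x)}\,dx=\infty$.
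- The *base* $L_b$ has locally Lipschitz first derivatives up to the boundary of the free space. For constants $c,C>0$ independent of time, $L_b-c|\dot q|^2$ is convex in $\dot q$, and
$$|L_b|+|\partial_qL_b|+|\partial_tL_b|\le C(1+|\dot q|^2),\qquad|\partial_{\dot q}L_b|\le C(1+|\dot q|).$$

Its *trajectories* with damping rate $\beta\ge0$ are the solutions of
$$\dot p=\partial_qL-\beta p,\qquad p=\partial_{\dot q}L.\tag{1}$$

The barrier condition says that an undamped leaf, acting alone, never reaches $x=0$. An example is $m_i^-=x^{-2}$. Taking $m_i^+=0$ switches the leaf off while the robot recedes. The base collects inertia, attractor energies and bounded potentials, and it need not be periodic.

This class arises from the procedure of [1] when the base components are Lagrangian and the avoidance tasks are scalar barriers. The energization projector vanishes in one dimension, so an energized scalar geometry is the Euler–Lagrange equation of its energy. Pullback and summation commute with taking that equation. Finally, damping each component by $\beta$ times its metric times its relative velocity gives the force $-\beta p$.

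By uniform convexity, $\dot q$ is a locally Lipschitz function of $(q,p,t)$. Solutions of (1) are therefore unique and depend continuously on the initial state. Equation (1) is the Euler–Lagrange equation of the action
$$\mathcal A_S=\int_0^Se^{\beta t}L\,dt.$$

### C. Braid entropy

In a periodic scene, $\Phi_T$ is a diffeomorphism of $\Sigma=\bar F_0$. Its isotopy class, with the boundary circles free to rotate, does not depend on the frame. This class is determined by the braid of the obstacles.

We use the Nielsen–Thurston theorem [15], [16]. The class preserves a finite, possibly empty, family of disjoint simple closed curves. Cut $\Sigma$ along them and collapse each boundary circle to a marked point. The induced class has a representative that permutes the pieces, and whose first return to each piece is of finite order or *pseudo-Anosov*. A pseudo-Anosov map is locally $\operatorname{diag}(\Lambda,\Lambda^{-1})$, with $\Lambda>1$, in the natural coordinates of a flat metric with finitely many cone points. The induced class determines the original one up to Dehn twists about the cutting curves.

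**Definition III.2.** Let $\lambda$ be the largest value of $\Lambda^{1/r}$ over the pseudo-Anosov pieces, where $r$ is the return time of the piece. Put $\lambda=1$ if there is no such piece. The *entropy rate* of the scene is $h=T^{-1}\log\lambda$.

Replacing $T$ by a multiple does not change $h$. For two obstacles, $h=0$.

### D. Trees

An $\mathbb R$-tree is a metric space in which any two points are joined by a unique arc, and this arc is isometric to an interval. We use three standard facts.

**(T1)** An isometry $g$ of an $\mathbb R$-tree either fixes a point or translates an axis by a length $\|g\|>0$ [18].

**(T2)** A nonzero measured lamination in the interior of $\Sigma$ has a dual $\mathbb R$-tree on which $\pi_1\Sigma$ acts by isometries [17], [18]. Translation lengths equal intersection numbers with the lamination. In particular, boundary loops fix points, and some loop has positive translation length. If a mapping class multiplies the transverse measure by a constant, its lifts extend this action to an action by similarities, which scale distances by the corresponding powers of that constant. We always take the completion of the tree.

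**(T3)** A finitely supported probability measure on a complete $\mathbb R$-tree has a unique barycenter, which minimizes the mean squared distance. The barycenter is 1-Lipschitz with respect to the Wasserstein-1 distance [19].

## IV. Derivation of the Damping Threshold

The scene is periodic throughout this section. The letters $c,C$ denote positive constants that may depend on the scene, the fabric and $\beta$, but not on time, horizon or path.

### A. Energy balance and minimizers

Put
$$E=1+|\dot q|^2+\sum_iL_i,\qquad b=\sum_i\int_{x_i}^{x_{\max}}\sqrt{m_i^-(x)}\,dx,$$
where $x_{\max}$ bounds all clearances. The function $b\ge0$ tends to infinity at the boundary of the free space. Along every free path,
$$\dot b\le\sum_i\sqrt{2L_i}\le C\sqrt E.\tag{2}$$

**Lemma IV.1.** *At every free state,*
$$L\ge cE-C,\qquad cE-C\le p\cdot(\dot q-w)\le CE.\tag{3}$$
*Every trajectory remains collision-free for all future times and satisfies $E(t)\le Ce^{C|t-s|}E(s)$.*

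*Proof.* Uniform convexity bounds both $L_b$ and $\dot q\cdot\partial_{\dot q}L_b-L_b$ below by $c|\dot q|^2-C$. The $i$th leaf contributes $2L_i-k_i\partial_{\dot x}L_i$ to $p\cdot(\dot q-w)$. The second term vanishes on the $i$th collar and is $O(1+|\dot q|)$ elsewhere. This proves (3). It also shows that
$$\mathcal E=p\cdot(\dot q-w)-L$$
is comparable to $E$ after a constant is added.

From (1) we obtain
$$\dot{\mathcal E}=-\mathcal DL-\beta\,p\cdot(\dot q-w),\qquad \mathcal D=\partial_t+w\cdot\partial_q+(\partial_tw+\partial_qw\,\dot q)\cdot\partial_{\dot q}.\tag{4}$$
Here $\mathcal Dx_i=k_i$ and $\mathcal D\dot x_i=\dot k_i$, so $\mathcal DL_i=0$ on the $i$th collar. All remaining terms of $\mathcal DL$ are $O(1+|\dot q|^2)$. Thus $|\dot{\mathcal E}|\le CE$, and Gronwall's inequality gives the estimate on $E$. By (2), $b$ stays bounded on bounded forward time intervals, so the solution continues in the free space. ∎

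**Lemma IV.2.** *Fix $S>0$. Suppose a sequence of free $H^1$ paths on $[0,S]$ has bounded action and starts in a compact subset of $F_0$. Then a subsequence converges uniformly to a free path whose action is at most the lower limit of the actions. A path that minimizes the action among nearby paths with the same endpoints is a trajectory.*

*Proof.* The first inequality of (3) bounds $\int E$. The paths are therefore bounded in $H^1$, and by (2) their clearances have a common positive lower bound. A subsequence converges uniformly and weakly in $H^1$. Convexity in $\dot q$ gives lower semicontinuity.

Near a free path we have $|\partial_qL|\le C(1+|\dot q|^2)$ and $|p|\le C(1+|\dot q|)$, with constants depending on its clearance. We may thus differentiate the action. At a minimizer, $e^{\beta t}p$ is absolutely continuous with derivative $e^{\beta t}\partial_qL$, which is (1). ∎

### B. A coordinate stretched by the braid

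Let $X$ be the universal cover of $\{(q,t):t\in\mathbb R,\ q\in\bar F_t\}$, with the lifted Euclidean metric. The next lemma turns the braid into a function on $X$ whose slope grows like $e^{ht}$.

**Lemma IV.3.** *If $h>0$, there is a function $\rho:X\to[0,\infty)$ with these properties.*

*(a) Its local Lipschitz constant at time $t$ is at most $Ce^{ht}$.*

*(b) It is locally constant outside the lifted core.*

*(c) Let $z$ lie over $K_t$, and let $D\ge0$ be an integer. Some path over $K_t$ of length at most $CD$ joins $z$ to a point $z'$ with $\rho(z')\ge\rho(z)+cDe^{ht}$.*

*Proof.* Replace $T$ by a multiple so that a piece attaining $\lambda$ is invariant. The return map scales the stable and unstable measured laminations of this piece by the reciprocal factors $e^{\pm hT}$.

Let $\Pi$ be the deck group of $X$ over the compact space obtained by taking $t$ modulo $T$. It is generated by $\pi_1\Sigma$ and a lift of the return map. Apply (T2) to the appropriate one of the two laminations. Then $\Pi$ acts on a complete tree $\mathcal T$, and an element that advances time by $jT$ multiplies distances by $e^{hjT}$.

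Let $B\subset X$ be a component of the lifted collars. Its stabilizer is generated by two commuting elements: a boundary loop $g_1$, and an element $g_2$ that advances time by $T$. The fixed set of $g_1$ in $\mathcal T$ is nonempty, closed and invariant under the contraction $g_2^{-1}$. Hence the stabilizer fixes a unique point $o_B$. By uniqueness, $o_{gB}=go_B$ for all $g\in\Pi$.

Fix $o\in\mathcal T$. Choose a compactly supported Lipschitz function $\omega\ge0$ on $X$ that vanishes wherever some $x_i\le\bar x/3$. Choose it so that the translates of $\{\omega>0\}$ cover the set where all $x_i\ge\bar x/2$.

For $z\in X$, place mass $\omega(g^{-1}z)$ at $go$ for every $g\in\Pi$. If $z$ lies in a lifted collar $B$ of index $i$, also place mass $\bar x-x_i$ at $o_B$. Locally only finitely many masses are nonzero, and their sum is positive. Let $P(z)$ be the barycenter of the normalized masses, and put
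$$\rho(z)=d_{\mathcal T}(o,P(z)).$$

By (T3), $P$ is locally Lipschitz. Similarities preserve barycenters, so $P(gz)=gP(z)$. Since $X/\Pi$ is compact, the local Lipschitz constant of $P$ is at most $Ce^{ht}$. This proves (a). Outside the core only the mass at $o_B$ remains, which proves (b).

For (c), fix $g_0\in\pi_1\Sigma$ with $\|g_0\|>0$. Every point $z_0$ in a compact fundamental set of the lifted core is joined to $g_0z_0$ by a path of bounded length, within the core and at fixed time. Write $z=\gamma z_0$ with $\gamma\in\Pi$, and put $g=\gamma g_0\gamma^{-1}$. Then $\|g\|\ge ce^{ht}$, and $z$ is joined to $g^{\pm D}z$ by paths over $K_t$ of length at most $CD$.

The case $D=0$ is trivial. For $D\ge1$, let $o'$ and $y'$ be the projections of $o$ and $y=P(z)$ to the axis of $g$. Choose the sign for which $g^{\pm D}$ moves $y'$ away from $o'$. Then
$$d_{\mathcal T}(o,g^{\pm D}y)=d_{\mathcal T}(o,o')+d_{\mathcal T}(o',y')+D\|g\|+d_{\mathcal T}(y',y)\ge\rho(z)+D\|g\|.$$
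Take $z'=g^{\pm D}z$. ∎

### C. Damping below the entropy rate

**Theorem IV.4 (Forced acceleration).** *In a periodic planar scene with separated obstacles, let $0\le\beta<h$. Every fabric has a trajectory on $[0,\infty)$ and constants $c,m>0$ such that*
$$\max_{t-m\le s\le t}|\dot q(s)|\ge c\,e^{(h-\beta)t}$$
*for all sufficiently large $t$.*

*Proof.* Put $\nu=2h-\beta$, so that $\beta<h<\nu$. For a free path with lift $z(t)\in X$, define
$$a(t)=\mathcal A_t+\rho(z(t))-\rho(z(0)).$$
By (3) and Lemma IV.3(a), almost everywhere
$$\dot a\ge e^{\beta t}(cE-C)-Ce^{ht}(1+|\dot q|).\tag{5}$$
Young's inequality absorbs the last term into the first, at the cost of $Ce^{\nu t}$. Therefore
$$a(t)\ge c\int_0^te^{\beta s}E\,ds-Ce^{\nu t}.\tag{6}$$

Fix a large horizon $S$ and an endpoint over $K_S$. Minimize $a(S)$ over free paths that start over $K_0$ and end at this point. By (6) and Lemma IV.2, a minimizer exists. It is a trajectory, because the terms involving $\rho$ depend only on the endpoints. Its restriction to $[0,t]$ minimizes $a(t)$ among paths from the lifted $K_0$ to $z(t)$. Call $t$ a *core time* if $q(t)\in K_t$. All constants below are independent of $S$.

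*Step 1: An upper bound at core times.* Let $t\ge1$ be a core time. Take $z'$ and its path to $z(t)$ from Lemma IV.3(c). Construct a competitor as follows. Until time $t-1$, follow the flow line of $w$ through $z'$. During $[t-1,t]$, traverse the given path at constant speed, transporting each of its points to the current time by the flow of $w$.

This competitor stays in the core. Its speed is at most $C$ in the first stage and at most $C(1+D)$ in the second. Its action is thus at most $Ce^{\beta t}D^2+Ce^{ht}$. Along the flow line from time $0$ to $z'$, the function $\rho$ changes by at most $Ce^{ht}$. Minimality gives
$$a(t)\le Ce^{\beta t}D^2-cDe^{ht}+Ce^{ht}.$$
Choose $D=\lfloor\kappa e^{(h-\beta)t}\rfloor$ with a small constant $\kappa>0$. Then
$$a(t)\le-ce^{\nu t}+Ce^{ht}.\tag{7}$$

*Step 2: Core times have bounded gaps.* Both $0$ and $S$ are core times. Let $(s,s')$ be a maximal interval without core times, and assume $s'\ge1$. By Lemma IV.3(b), $\rho$ is constant along this part of the path. Since $L\ge-C$, inequality (6) gives
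$$a(s')\ge a(s)-Ce^{hs'}\ge-Ce^{\nu s}-Ce^{hs'}.$$
Together with (7), this yields $ce^{\nu s'}\le Ce^{\nu s}+Ce^{hs'}$. As $\nu>h$, either $s'$ or $s'-s$ is bounded by a constant. Hence all gaps have length at most some $m_1$.

*Step 3: The initial state is bounded.* There is a core time in $[1,1+m_1]$. Applying (6) and (7) there gives $\int_0^1E\,dt\le C$. Lemma IV.1 then gives $E(0)\le C$. Since $q(0)\in K_0$, the initial state lies in a compact set independent of $S$.

*Step 4: The speed is large.* Fix a sufficiently large constant $m_2$. For every sufficiently large core time $t$, inequalities (6) and (7) give
$$a(t)-a(t-m_2)\le-ce^{\nu t}+Ce^{ht}+Ce^{\nu(t-m_2)}\le-\tfrac c2e^{\nu t}.$$
By (5), the left side is at least $-Ce^{ht}\bigl(1+\max_{[t-m_2,t]}|\dot q|\bigr)$. Since $\nu-h=h-\beta$, this proves the speed bound at large core times. By Step 2, it holds with $m=m_1+m_2$ at all large $t\le S$.

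Finally, let $S\to\infty$ along a sequence for which the initial states converge. By continuous dependence, the trajectory from the limit state satisfies the bound at all large times. ∎

Consequently, when $h>0$, an undamped fabric has no conserved or decreasing quantity that bounds its speed uniformly in time. Under weak damping, the trajectory above cannot converge in position and velocity to a reference of bounded speed. The sum of the components is therefore not frictionless.

### D. Damping above the entropy rate

For the converse we need a smooth return map that distorts lengths by little more than $\lambda$.

**Lemma IV.5.** *For every $\varepsilon>0$ there are a smooth metric $g$ on $\Sigma$ and a diffeomorphism $f$ isotopic to $\Phi_T$ such that*
$$(\lambda+\varepsilon)^{-2}g\le f^*g\le(\lambda+\varepsilon)^2g,$$
*and $f$ preserves $\phi_i(\cdot,0)$ on the $i$th collar for every $i$.*

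*Proof.* Take the Nielsen–Thurston representative on the cut surface. On a cycle of finite-order pieces, choose an invariant metric that is flat near the marked points. On a cycle of $r$ pseudo-Anosov pieces, rescale the two flat coordinates on successive pieces so that each step is locally $\operatorname{diag}(\mu,\mu^{-1})$. Here $\mu=\Lambda^{1/r}\le\lambda$.

We first make the map isometric near the cone points and marked points of such a cycle. Near one of them, the map is $A_1$ followed by an isometry of cones. Here $A_s$ acts in each sector as $\operatorname{diag}(\mu^s,\mu^{-s})$. Replace $A_1$ by
$$\zeta\mapsto A_{s(|\zeta|)}\zeta,$$
where $s$ is a smooth function with values in $[0,1]$, equal to $0$ near the apex and to $1$ outside a small disc. For any $\eta>0$, a cutoff that varies slowly in $\log|\zeta|$ gives $|\zeta|\,|s'(|\zeta|)|\le\eta$.

The differential of the new map is $A_s(I+O(\eta))$. The map is thus a proper local diffeomorphism of the punctured cone. It is the identity near the apex, so it has degree one and is a diffeomorphism. It and its inverse have differentials of norm at most $\mu(1+O(\eta))$.

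The map now permutes small discs around all special points isometrically. Replace these discs by rotationally symmetric pieces, using the same profile along each orbit. At an unmarked cone point, use a smooth cap. At a marked point, use a neck that ends in a flat cylinder of circumference one and length $H$. The map acts isometrically on the new pieces.

Glue the cylinders in pairs along the cutting curves. On each gluing circle, the maps from the two sides differ by a rotation. A shear $(\theta,x)\mapsto(\theta+\chi(x),x)$ inside the cylinder corrects this rotation and supplies the Dehn twists needed to recover the original class. The total shear is independent of $H$, so its distortion can be made $1+O(1/H)$. Taking $\eta$ small and $H$ large gives the inequalities.

Finally, identify the resulting surface with $\Sigma$ so that $\phi_i(\cdot,0)$ is the distance to the $i$th boundary circle on its collar. The map is a rotation there. ∎

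**Theorem IV.6 (Matching design).** *In a periodic planar scene with separated obstacles, let $h'>h$. There are a periodic frame $\tilde w$ and a smooth, periodic, positive definite matrix $M(q,t)$ with the following property. Take any leaves that vanish for $x_i\ge\bar x$, and any smooth potential $\psi(q,t)$ that is bounded together with its first derivatives. Set*
$$L_b=\tfrac12(\dot q-\tilde w)^TM(\dot q-\tilde w)-\psi.\tag{8}$$
*If $\beta>h'$, every trajectory is collision-free and satisfies $\limsup_{t\to\infty}|\dot q|\le C$, with $C$ independent of the initial state. If $\beta<h'$, every trajectory satisfies $|\dot q|=O(e^{(h'-\beta)t})$.*

*Proof.* Choose $\varepsilon$ with $(1+\varepsilon)\log(\lambda+\varepsilon)\le h'T$, and take $g,f$ from Lemma IV.5. Let $J_s$, $0\le s\le1$, be an isotopy from the identity to $\Phi_T^{-1}f$. Both ends preserve the clearances on the collars. By uniqueness of collars, the isotopy can be chosen to do so as well.

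Choose a smooth function $s:[0,T]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $T$, with $0\le s'\le(1+\varepsilon)/T$. Write $f^*g=g(Q\cdot,\cdot)$, where $Q$ is positive and self-adjoint. For $0\le t\le T$, define
$$\tilde\Phi_t=\Phi_tJ_{s(t)},\qquad g_t=g(Q^{s(t)}\cdot,\cdot).\tag{9}$$
Extend these by $\tilde\Phi_{t+T}=\tilde\Phi_tf$ and $g_{t+T}=f^*g_t$. The generator $\tilde w$ of $\tilde\Phi$ is a periodic frame, and $M=(\tilde\Phi_t)_*g_t$ is smooth and periodic. The eigenvalue bounds on $Q$ give
$$\partial_tg_t\ge-2h'g_t.$$

Use the coordinates $y=\tilde\Phi_t^{-1}(q)$. Equation (1) keeps its form, since it is the Euler–Lagrange equation of $e^{\beta t}L$. In these coordinates $L=W-\psi$, where
$$W=\tfrac12g_t(\dot y,\dot y)+\sum_iL_i.$$
The leaves are now independent of time, and $W$ is positively homogeneous of degree two in $\dot y$. Moreover, $|\dot q-\tilde w|\le C\sqrt W$ by periodicity of $M$. Hence
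$$\dot W=-\tfrac12\partial_tg_t(\dot y,\dot y)-2\beta W-\partial_q\psi\cdot(\dot q-\tilde w)\le2(h'-\beta)W+C\sqrt W.$$
Both speed bounds follow by comparison. Collision avoidance follows from Lemma IV.1. ∎

Theorems IV.4 and IV.6 together give the threshold.

**Corollary IV.7.** *Fix a periodic planar scene with separated obstacles. For a fabric $L$, let $\beta^*(L)$ be the infimum of the damping rates for which every trajectory has bounded speed. Then*
$$\inf_L\beta^*(L)=h.$$

They also show that the exponent $h-\beta$ in Theorem IV.4 cannot be increased.

### E. Construction procedure

For a known periodic scene and a damping rate $\beta>h$, the proofs give the following design.

1. Find the Nielsen–Thurston form of the braid, and choose $h'\in(h,\beta)$.
2. Smooth it to obtain $g$ and $f$ as in Lemma IV.5.
3. Form the frame and metric by (9), and use them in the base (8).
4. Add any barrier leaves supported in the zones.
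5. Force the system with the goal potential and damp it at rate $\beta$.

The frame and metric do not depend on the goal or on the leaves, so these can still be tuned separately.

## V. Extension to Mobile Manipulators and Aperiodic Motion

We now drop periodicity and let $q=(q_b,q_a)\in\mathbb R^2\times\mathbb R^{n-2}$. The position $q_b$ of an omnidirectional platform is subject to a separated planar scene. We allow finitely many further smooth constraints $\phi_j(q,t)>0$, such as joint limits and link clearances, and assume that the resulting free set is bounded. Each constraint has a leaf as in Definition III.1. We make two assumptions.

- **(M1)** There is a travel posture $q_a^*$ such that $(q_b,q_a^*)$ is free at time $t$ whenever $q_b\in K_t$.
- **(M2)** At time $0$, the gradients $\partial_q\phi_j$ of the vanishing constraints are linearly independent at every boundary configuration.

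The free configuration space may change topology at later times. Both assumptions are automatic for the planar robot of Section III.

Let $\Gamma$ be a smooth closed curve in $K_S$, of length $|\Gamma|$. Let $\alpha$ be the deck transformation of the universal cover of $F_0$ associated with a lift of $\Phi_S^{-1}\Gamma$. With $d$ the Euclidean path distance on this cover and $o$ any point, put
$$\ell=\lim_{j\to\infty}\frac{d(o,\alpha^jo)}j.$$
This is the length per turn of $\Gamma$ after it is carried back to time $0$ and pulled tight.

**Theorem V.1.** *Assume (M1) and (M2). For every fabric there is a constant $C$ with the following property. For all $\beta\ge0$, $S,R>0$ and curves $\Gamma$ as above, some collision-free trajectory on $[0,S]$ ends on $\Gamma\times\{q_a^*\}$ and satisfies*
$$E(0)\le C(1+R^2),\qquad|p(S)|\ge\frac R2\,e^{-\beta S}\frac{\ell}{|\Gamma|}.$$

*Proof.* On the universal cover of $F_0$, define
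$$U(y)=\inf_{j\in\mathbb Z}\bigl[d(y,\alpha^jo)+j\ell\bigr].$$
Subadditivity gives $d(o,\alpha^jo)\ge|j|\ell$, so $U$ is finite. It is 1-Lipschitz and satisfies $U(\alpha y)=U(y)+\ell$.

Parametrize $\Gamma$ by arclength $\sigma$. For a free path ending at $(\Gamma(\sigma),q_a^*)$, lift $\Phi_t^{-1}q_b(t)$ to a path $y(t)$ that ends on the chosen lift of $\Phi_S^{-1}\Gamma$ at parameter $\sigma$. Let $V(\sigma)$ be the infimum of
$$RU(y(0))+Rb(q(0),0)+\mathcal A_S$$
over these paths. They exist by (M1), because the platform can follow the frame in the travel posture.

The first term is bounded below by $-C'(1+\int|\dot q|)$, where $C'$ may depend on $S$, $R$ and $\Gamma$. Since $L\ge cE-C$, a bound on the functional bounds both the action and $b(q(0),0)$. The proof of Lemma IV.2 uses no frame and applies here. It shows that the infimum is attained by a trajectory and that $V$ is lower semicontinuous.

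Let $p_\sigma(S)$ be the final momentum of a minimizer. Varying its endpoint gives
$$V(\sigma')\le V(\sigma)+e^{\beta S}|p_\sigma(S)|\,|\sigma'-\sigma|+o(|\sigma'-\sigma|).$$
Thus $V$ is continuous, and its upper right Dini derivative is at most $e^{\beta S}|p_\sigma(S)|$. Equivariance of $U$ gives $V(|\Gamma|)-V(0)=R\ell$. Consequently,
$$\sup_\sigma|p_\sigma(S)|\ge Re^{-\beta S}\ell/|\Gamma|,$$
and some minimizer satisfies the claimed lower bound.

Varying its initial point gives $|p(0)-R\,\partial_qb|\le R$. By (M2) and a partition of unity, there is a field $w$ at time $0$ for which each $k_j$ vanishes wherever $\phi_j$ is small. The pointwise inequalities (3) hold with this field. As in (2), we also have $\partial_qb\cdot(\dot q-w)\le C\sqrt E$. Hence, at time $0$,
$$cE-C\le p\cdot(\dot q-w)\le CR\sqrt E.$$
This bounds $E(0)$ with a constant that depends only on the data at time $0$. ∎

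Suppose now that all constraints are periodic and $h>0$. Take $T$ and $g_0$ from the proof of Lemma IV.3, fix a curve $\Gamma\subset K_0$ representing $g_0$, and let $S=jT$. The corresponding $\alpha$ has translation length $e^{hS}\|g_0\|$ in the tree. Since $P$ is Lipschitz at time $0$, we obtain $\ell\ge ce^{hS}$.

The clearances on $\Gamma\times\{q_a^*\}$ are bounded below at these times, so $|p|\le C(1+|\dot q|)$ there. For $\beta<h$, initial states of bounded energy therefore produce speeds of at least $ce^{(h-\beta)jT}-C$. Here the trajectory may depend on $j$.

## VI. Comparison with the Euclidean Design

The design of Theorem IV.6 requires the obstacle motion in advance. We now compare the lower bound with a design that uses only current measurements.

**Proposition VI.1.** *Let the room be static. Let the obstacles, together with their clearance functions, translate along smooth paths $o_i(t)$ with $|\dot o_i|\le u$ and bounded accelerations. Suppose the zones stay at mutual distance at least $d$, and the leaves vanish outside their zones. Take $L_b=\frac12|\dot q|^2-\psi$, with $\psi$ as in Theorem IV.6. If $\beta>2u/d$, every trajectory is collision-free and has bounded speed.*

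*Proof.* Choose $\kappa>2/d$ with $u\kappa<\beta$. Let $\chi_i$ be a smooth cutoff that equals one on the $i$th obstacle zone, vanishes at distance at least $d/2$ from it, and has gradient at most $\kappa$. Then
$$w=\sum_{i\ge1}\chi_i(q-o_i)\,\dot o_i$$
is a frame with $\|\partial_qw\|\le u\kappa$ and bounded $\partial_tw$. For this frame, $\mathcal E=\frac12|\dot q|^2-\dot q\cdot w+\sum_iL_i+\psi$. Identity (4) gives
$$\dot{\mathcal E}\le(u\kappa-\beta)|\dot q|^2-2\beta\sum_iL_i+C(1+|\dot q|)\le-c\,\mathcal E+C.$$
Thus $E$ is bounded, and (2) excludes collisions. ∎

This holds for any number of obstacles and does not need periodicity.

For a matching example, take three discs in a large room, with circular zones of radius at most $d/4$. Place their centers on a line at spacing $3d/2$. Alternately exchange the left pair by a clockwise half-turn and the right pair by a counterclockwise half-turn. The zones remain at least $d$ apart.

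Two exchanges form the pseudo-Anosov braid $\sigma_1\sigma_2^{-1}$, whose stretch factor is $(3+\sqrt5)/2$ [12]. With speed at most $u$ and smooth starts and stops, they can be completed in any time greater than $3\pi d/(2u)$. Every disc returns to its place after six exchanges. The entropy rate can therefore be made arbitrarily close to
$$\frac{2u}{3\pi d}\log\frac{3+\sqrt5}2>0.2\,\frac ud.$$
In such a scene, Theorem IV.4 rules out bounded speed for every fabric with $\beta\le0.2\,u/d$. The Euclidean design succeeds for every $\beta>2u/d$.

## VII. Conclusion

For a holonomic planar robot among separated, periodically moving obstacles, the optimal damping threshold of Lagrangian barrier fabrics with constant proportional damping equals the entropy rate of the obstacle braid. With two obstacles, any positive damping rate can be made sufficient. With three, the braid can force acceleration that no choice of metrics or bounded potentials prevents. Energy conservation in each component's own frame therefore does not give a frictionless sum.

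The accelerating trajectories are worst-case trajectories, and we do not claim that they have positive measure. The case $\beta=h$ is not decided. The lower bounds use the variational form (1). They do not cover state-dependent or nonproportional damping, non-Lagrangian bending terms, energy regulation at the root, or nonholonomic constraints. Finding which of these mechanisms can beat the entropy rate, while keeping the components independently designed, is a natural next question.
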